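# Fast-Forwarding Reward Balancing: Planning with Exponentially Long Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running $T$ steps of reward balancing solves a Markov Decision Process (MDP) with horizon $T$, but takes time exponential in the number of digits of $T$. We determine when these steps can be skipped. For nonnegative rewards, we compute a policy that earns a $1-\epsilon$ fraction of the optimum, from every state and for every horizon up to $T$, in time polynomial in the size of the MDP, $\log T$ and $1/\epsilon$. Cycles, an adversary and action durations written in binary are all allowed, and the deadline is never relaxed. In the other direction, additive error $T^{1-c}$ is PSPACE-hard to achieve for every fixed $c>0$, even for ordinary MDPs with rewards in $\{0,1\}$.

## 1 INTRODUCTION

Mustafin et al. (2025) solve an MDP by repeatedly transforming its rewards until the best action in each state becomes visible. They call this approach *reward balancing*, and their aim is to reduce the dependence of MDP solvers on the horizon. For a known discounted MDP, linear programming avoids the iterations, because the answer is a fixed point.

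With a deadline $T$, the answer is the $T$-th iterate itself, and the best action depends on the time that remains. Papadimitriou and Tsitsiklis (1987) left open whether this problem can be solved in time polynomial in $\log T$. Balaji et al. (2019) showed that the exact problem cannot: it is EXPTIME-complete. Their instances depend on extremely small differences between values, so the question of near-optimal planning remained.

We answer that question for both relative and additive error.

### 1.1 Related work

Tseng (1990) obtained logarithmic dependence on $T$ under contraction assumptions, with a bound that depends on the contraction rate. Haase and Kiefer (2015) studied the probability of reaching a target within a cost budget, and showed that its exact optimization is PSPACE-hard even without cycles. Li et al. (2021) and Zhang et al. (2022) removed the horizon from the number of episodes needed for learning. Their results concern samples rather than computation.

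Fully polynomial approximation schemes are known for monotone dynamic programs with polynomially many stages (Halman et al., 2014). From the knapsack literature we borrow the idea of indexing a table by value and storing the least budget that attains it (Ibarra and Kim, 1975; Štefankovič et al., 2012). These methods lose accuracy at every stage, so they do not apply when a cycle can be traversed exponentially often.

Our table is a fixed point of a map that is nonexpansive in the maximum norm. Such points can now be found in polynomial time (OpenAI, 2026; Fearnley, 2026), following the quasi-polynomial algorithm of Soleymani and Farina (2026). That theorem does not solve our problem directly, since the Bellman equations have $nT$ unknowns.

Our error analysis resembles the comparison arguments of Crandall and Lions (1984). The hardness proof uses pairs of values to simulate subtraction, in the spirit of Balaji et al., and layers of integrators, in the spirit of Kawamura (2010).

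### 1.2 Main Contributions

- We introduce a transformation that *bends* the value axis. It changes values by a factor of at most $1-\epsilon$ and creates slack proportional to the mean absolute change of value in one step. The same construction gives a sharp, horizon-free bound on reward balancing updates (Section 3).
- We give a fully polynomial approximation scheme for MDPs and turn-based stochastic games with binary durations and a binary deadline. It also covers the probability of reaching a target within a cost budget. To our knowledge, no such scheme was known for general MDPs, even with unit durations (Section 4).
- We show that near-optimal planning with additive error is PSPACE-complete. Hence $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless P = PSPACE (Section 4.1).

## 2 Basic MDP setting

There are $n$ states. Each action $a$ belongs to one state $\mathrm{st}(a)$ and has a rational reward $r^a\ge0$, a rational transition distribution $p^a$, and an integer duration $d_a\ge1$. Each state has at least one action and is controlled by the agent or by an adversary. In an MDP, the agent controls all states. All numbers, including the deadline $T\ge1$, are written in binary.

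A reward is collected only if its action finishes in time. With $t\ge0$ time units left, the optimal values satisfy

$$
Q_t(a)=\begin{cases}r^a+p^aV_{t-d_a},& d_a\le t,\\ 0,& d_a>t,\end{cases}
\qquad
V_t(s)=\begin{cases}\max_{\mathrm{st}(a)=s}Q_t(a)&\text{at agent states},\\ \min_{\mathrm{st}(a)=s}Q_t(a)&\text{at adversary states}.\end{cases}
$$

A policy $\pi$ chooses an action $\pi(s,t)$ at every agent state. Its guaranteed value $V^\pi_t$ is obtained by replacing each maximum with this choice.

**Note.** Discounting is modeled by transitions to a state with zero value. In an MDP with unit durations, the reward balancing update is $r_{t+1}=r_t-R_t+PR_t$, where $R_t$ lists the largest reward in each state. Starting from $r_0=r$, induction gives

$$r_t^a=r^a+p^aV_t-V_t(\mathrm{st}(a)),\qquad R_t=V_{t+1}-V_t.$$

Thus $V_T$ is the total adjustment made by $T$ balancing steps.

We assume that some reward is positive. Let $r_{\min}$ and $p_{\min}$ be the smallest positive reward and transition probability, and let $r_{\max}$ be the largest reward. Put $v_{\min}=r_{\min}p_{\min}^n$ and $v_{\max}=Tr_{\max}$.

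**Lemma 2.1.** *The vectors $V_t$ are nondecreasing in $t$. For $t\le T$, every positive entry of $V_t$ lies in $[v_{\min},v_{\max}]$.*

*Proof.* Monotonicity and the upper bound follow by induction. Let $t_s$ be the first time at which $V_t(s)>0$. An optimal action at $(s,t_s)$ has a positive reward or a successor $j$ with $t_j\le t_s-d_a$. In the second case, $V_{t_s}(s)\ge p_{\min}V_{t_j}(j)$. Since $t_j<t_s$, repeating this argument reaches the first case within $n$ steps. ∎

We use the following result as a black box.

**Theorem 2.2** (OpenAI, 2026; see Fearnley, 2026, Theorem 4.1). *Let $f:[0,1]^D\to[0,1]^D$ contract the maximum norm by a factor $q<1$, and suppose that $f$ can be evaluated at rational points in polynomial time. Then a point with $\|f(x)-x\|_\infty\le\zeta$ can be found in time polynomial in $D$, $\log(1/\zeta)$, $\log(1/(1-q))$ and the size of the description of $f$.*

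## 3 GEOMETRY OF THE VALUE AXIS

The transformation of Mustafin et al. shifts values and preserves advantages. To absorb numerical errors, we need one that creates advantage. We apply a convex function to the values, with a corner at the current value of every state.

### 3.1 Bending transformation

Fix $\epsilon$ such that $1/\epsilon\ge2$ is an integer, and let $\theta=\epsilon/(2n)$. For a nondecreasing sequence of nonnegative vectors $W_t$, define

$$
\Phi_t(w)=\sum_{i=1}^n\min\{w,W_t(i)\},\qquad
\widetilde W_t(s)=W_t(s)-2\theta\,\Phi_t(W_t(s)).
$$

We call $\widetilde W$ the **bent** sequence. It satisfies $(1-\epsilon)W_t\le\widetilde W_t\le W_t$.

**Lemma 3.1.** *For every $s$ and $t$ there is a slope $\sigma\in[\theta,1-\theta]$ such that, for all states $j$ and times $t'\le t$,*

$$
\widetilde W_{t'}(j)-\widetilde W_t(s)\ge\sigma u+\theta|u|,\qquad\text{where }u=W_{t'}(j)-W_t(s).
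$$

*Proof.* Let $v=W_t(s)$, and let $N\le n-1$ count the states with $W_t(i)>v$. Compare $\Phi_t(v+u)$ with $\Phi_t(v)$ term by term. Each of these $N$ terms changes by at most $u$. The term $i=s$ changes by $(u-|u|)/2$. No other term increases. Since $\Phi_{t'}\le\Phi_t$,

$$\Phi_{t'}(v+u)\le\Phi_t(v)+(N+\tfrac12)u-\tfrac12|u|.$$

Take $\sigma=1-(2N+1)\theta$. ∎

A smooth convex function would give slack of order $u^2$. The corners give slack of order $|u|$, which remains useful when $u$ is exponentially small.

### 3.2 Growth of values

**Theorem 3.2.** *In an MDP with unit durations, for every state $s$ and every $t\ge1$,*

$$V_t(s)-V_{t-1}(s)\le\frac nt\,V_t(s).$$

*In particular, $V_t(s)/\binom tn$ is nonincreasing for $t\ge n$.*

*Proof.* Form $\Phi_t$ from $V_t$, and write $D_t=V_t-V_{t-1}$. We show that $tD_t(s)\le\Phi_t(V_t(s))$, which is at most $nV_t(s)$. This is clear for $t=1$. Let $a$ be optimal at $(s,t+1)$. Since $\Phi_t$ is concave and nondecreasing,

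$$tD_{t+1}(s)\le t\,p^aD_t\le\sum_jp^a_j\Phi_t(V_t(j))\le\Phi_t(V_{t+1}(s)).$$

Replacing $\Phi_t$ by $\Phi_{t+1}$ on the right adds at least $D_{t+1}(s)$, through the term $i=s$. ∎

A cycle of length $n$ that pays one unit at the end of each lap gives equality whenever $n$ divides $t$. The theorem is a relative, controlled counterpart of the $n/t$ bound on hitting probabilities due to Norris et al. (2017).

It allows us to replace the deadline by a sum of geometric waiting times, a device used in option pricing by Carr (1998).

**Corollary 3.3.** *Consider an MDP with unit durations. Let $k=2n^2/\epsilon^3\le T$, $\gamma=T/(T+k)$ and $U_0=0$. Let $U_i$ be the optimal values of the $\gamma$-discounted MDP with rewards $\gamma r^a+(1-\gamma)U_{i-1}(\mathrm{st}(a))$. Then $U_k(s)=(1\pm O(\epsilon))V_T(s)$ for every $s$.*

*Proof.* See Appendix A.4. ∎

So in this case, a number of linear programs independent of $T$ suffices to estimate the values, and Theorem 2.2 is not needed.

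## 4 FAST-FORWARD ALGORITHM

With general durations, $V_t$ can jump, and the deadline cannot be blurred. We therefore exchange the roles of time and value. For each state and each *promised* amount of reward, we store an estimate of the time needed to keep the promise.

Set

$$
\bar T=T+1,\qquad \eta=\frac1{8\bar T},\qquad
\lambda=\frac{\lceil\log_2(8\bar T^2)\rceil}{\epsilon},\qquad
\delta=\frac{\theta}{\lambda+2}.
$$

These choices give

$$\bar T\,2^{-\lambda}\le\bar T(1-\epsilon)^\lambda\le\eta.\tag{1}$$

The promises form a grid $g_k=\frac14v_{\min}(1+\delta)^k$ for $0\le k\le K$, where $K$ is the first index with $g_K\ge v_{\max}$. Thus

$$K=O\big(n\epsilon^{-2}\log\bar T\,\log(4v_{\max}/v_{\min})\big).$$

A **timetable** is an array of numbers $\tau(s,k)\in[0,\bar T]$. Extend it to all promises $x\in[0,g_K]$ by setting $\bar\tau(s,0)=0$, setting $\bar\tau(s,x)=\tau(s,0)$ for $0<x\le g_0$, and interpolating linearly between grid points.

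An action keeps a promise by passing promises to its successors. The time it needs is

$$
G_a\tau(k)=d_a+\min\Big\{\max_j\bar\tau(j,x_j):\ x\in[0,g_K]^n,\ r^a+p^ax\ge g_k\Big\}.\tag{2}
$$

The minimum over an empty set is $+\infty$. Otherwise it is attained, by lower semicontinuity. Let $G\tau(s,k)$ be the minimum of (2) over the actions of an agent state, or the maximum over the actions of an adversary state. In both cases, cap the result at $\bar T$.

> **Algorithm 1: Fast-Forward**
>
> 1. Using Theorem 2.2, find a timetable with $\|G\tau-\tau\|_\infty\le\eta$.
> 2. At each agent state $s$, store an action $a(s,k)$ minimizing $G_a\tau(k)$, for every $k$.
> 3. For each state, compute the upper envelope of the lines
> $$t\mapsto g_k^\lambda\,\big[(1-\eta)(t+1)-\tau(s,k)\big],\qquad 0\le k\le K.$$
> Let $k(s,t)$ be the largest index attaining it.
> 4. Output the policy $\pi(s,t)=a(s,k(s,t))$ and the estimates
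> $$W_t(s)=\max_k\ g_k\left(\frac{[(1-\eta)(t+1)-\tau(s,k)]_+}{\bar T}\right)^{1/\lambda}.$$

Interpolation amounts to rounding each promise at random. A trajectory can be rounded exponentially many times. However, moving a promise by $u$ from a grid point causes a rounding variance proportional to $|u|$ at most. This is the kind of error that Lemma 3.1 absorbs.

**Theorem 4.1.** *Algorithm 1 runs in time polynomial in the binary input size and $1/\epsilon$. Its policy is deterministic and changes its action at most $K$ times in each state. For every state $s$ and every $0\le t\le T$,*

$$(1-\epsilon)^5\,V_t(s)\le(1-\epsilon)\,W_t(s)\le V_t^\pi(s)\le V_t(s).$$

*Proof.* See Appendix A.1. ∎

Durations can represent any resource that is only consumed. For reachability, actions that consume nothing can also be included.

**Corollary 4.2.** *Consider an MDP or a turn-based stochastic game with a target state, nonnegative integer costs and a budget $C$, all in binary. Maximizing the probability of reaching the target at total cost at most $C$ admits a fully polynomial approximation scheme with relative error. The scheme returns a policy and does not enlarge the budget.*

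*Proof.* See Appendix A.2. ∎

### 4.1 Limits of fast-forwarding

For discounted MDPs, additive error $\epsilon$ can be achieved in time polynomial in $\log(1/\epsilon)$. With a deadline, even very large additive errors are hard to achieve.

**Theorem 4.3.** *Fix $c\in(0,1)$. The input is an MDP with unit durations, rewards in $\{0,1\}$ and at most two actions per state, together with a binary horizon $T$ and states $s^+,s^-$ satisfying*

$$|V_T(s^+)-V_T(s^-)|>2T^{1-c}.$$

*Deciding which value is larger is PSPACE-complete.*

*Proof.* See Appendix A.3. ∎

Add a state whose two actions lead to $s^+$ and $s^-$. It follows that finding even the first action of a $T^{1-c}$-optimal policy is PSPACE-hard. So is predicting which action reward balancing will favor at step $T$, even when it wins by this margin.

## 5 CONCLUSION

Planning with a binary horizon has three levels of difficulty. Inverse-polynomial relative error is achievable in polynomial time. Additive error is PSPACE-complete. Exact planning is EXPTIME-complete, by Balaji et al. The positive result extends to games and to arbitrary durations.

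Algorithm 1 inherits the exponent of Theorem 2.2, and we do not claim that it is practical. Our proof also needs the remaining time to decrease along every trajectory. We leave open the case of a resource that can be replenished.

## References

- N. Balaji, S. Kiefer, P. Novotný, G. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.
- P. Carr. Randomization and the American put. *Review of Financial Studies*, 1998.
- A. Condon. The complexity of stochastic games. *Information and Computation*, 1992.
- M. Crandall, P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 1984.
- J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
- C. Haase, S. Kiefer. The odds of staying on budget. ICALP, 2015.
- N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 2014.
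- O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 1975.
- A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 2010.
- Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- A. Mustafin, A. Pakharev, A. Olshevsky, I. Paschalidis. MDP geometry, normalization and reward balancing solvers. AISTATS, 2025.
- J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing*, 2017.
- OpenAI. Strongly polynomial linear programming. Preprint, 24 November 2026.
- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- A. Soleymani, G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
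- D. Štefankovič, S. Vempala, E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 2012.
- P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. *Operations Research Letters*, 1990.
- Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.

## A THEOREM PROOFS

### A.1 Proof of Theorem 4.1

For $x\in[g_0,g_K]$, let $X$ be the random variable with mean $x$ supported on the neighboring grid points $g_-\le x\le g_+$. If $x$ is a grid point, take $X=x$. Then $\bar\tau(j,x)=\mathbb E\,\bar\tau(j,X)$.

**Lemma A.1.** *For every grid point $g$,*

$$(\mathbb EX^\lambda)^{1/\lambda}\le x+\theta|x-g|,\qquad(\mathbb EX^{-\lambda})^{-1/\lambda}\ge x-\theta|x-g|.$$

*Proof.* Let $Y=X/x-1$ and $z=|x-g|/x$. Then $\mathbb EY=0$ and $|Y|\le\delta$. Moreover,

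$$\mathbb EY^2=\frac{(x-g_-)(g_+-x)}{x^2}\le\delta z,$$

because the smaller factor in the numerator is at most $|x-g|$ and the larger is at most $\delta x$.

We have $(1-\delta)^{-\lambda-2}\le1/(1-\theta)\le2$. Hence the second derivatives of $(1+y)^{\lambda}$ and $(1+y)^{-\lambda}$ are at most $2\lambda(\lambda+1)$ on $[-\delta,\delta]$. Taylor's theorem gives

$$\mathbb E(1+Y)^{\pm\lambda}\le1+\lambda(\lambda+1)\delta z\le1+\lambda\theta z\le(1+\theta z)^\lambda.$$

Both claims follow, using $1/(1+\theta z)\ge1-\theta z$ for the second. ∎

The next lemma shows that the timetable does not ask for too much time. It uses the bent true values $\widetilde V$.

**Lemma A.2.** *If $t\le T$ and $V_t(s)>0$, then for every $k$,*

$$\tau(s,k)\le(1+2\eta)t+\bar T\big(g_k/\widetilde V_t(s)\big)^\lambda.$$

*Proof.* We use induction on $t$. The case $t=0$ is vacuous. Put $\rho=g_k/\widetilde V_t(s)$. If $\rho\ge1$, the claim follows from $\tau\le\bar T$, so assume $\rho<1$.

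Let $a$ be any action at $s$ with $Q_t(a)\ge V_t(s)$. Then $t'=t-d_a\ge0$. Put $u_j=V_{t'}(j)-V_t(s)$, so that $p^au\ge-r^a$. With the slope $\sigma$ from Lemma 3.1, choose the promises

$$x_j=[\,g_k+\rho\sigma u_j\,]_+.$$

They satisfy $r^a+p^ax\ge r^a+g_k-\rho\sigma r^a\ge g_k$. Whenever $x_j>0$, Lemma 3.1 gives

$$\rho\widetilde V_{t'}(j)\ge g_k+\rho\sigma u_j+\rho\theta|u_j|\ge x_j+\theta|x_j-g_k|.\tag{3}$$

In particular, $V_{t'}(j)>0$ and $x_j\le v_{\max}\le g_K$. So $x$ is feasible in (2). There are three cases.

- If $x_j\ge g_0$, the induction hypothesis, Lemma A.1 and (3) give $\bar\tau(j,x_j)\le(1+2\eta)t'+\bar T\rho^\lambda$.
- If $0<x_j<g_0$, Lemma 2.1 gives $\widetilde V_{t'}(j)\ge v_{\min}/2=2g_0$. The induction hypothesis and (1) then give $\bar\tau(j,x_j)\le(1+2\eta)t'+\eta$.
- If $x_j=0$, then $\bar\tau(j,x_j)=0$.

Therefore

$$G_a\tau(k)\le d_a+(1+2\eta)t'+\bar T\rho^\lambda+\eta.$$

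At an agent state, some action satisfies $Q_t(a)\ge V_t(s)$. At an adversary state, all actions do. So the same bound holds for $G\tau(s,k)$. Finally, use $\tau\le G\tau+\eta$ and $d_a\ge1$. ∎

We next show that the policy earns nearly what the timetable predicts. The sequence $W_t$ from Algorithm 1 is nonnegative and nondecreasing, so it can also be bent.

**Lemma A.3.** *For $0\le t\le T$, we have $V^\pi_t\ge\widetilde W_t$.*

*Proof.* We use induction on $t$. Fix $s$ with $W_t(s)>0$, since otherwise there is nothing to prove. Let $k=k(s,t)$ and write $W_t(s)=\rho g_k$. Then $0<\rho\le1$ and

$$\bar T\rho^\lambda=(1-\eta)(t+1)-\tau(s,k).$$

It follows that $G\tau(s,k)\le\tau(s,k)+\eta<t+1\le\bar T$, so the cap in $G$ is inactive.

Let $a=\pi(s,t)$ if $s$ is an agent state, and let $a$ be any action at $s$ otherwise. In both cases there is a feasible $x$ in (2) with

$$d_a+\bar\tau(j,x_j)\le\tau(s,k)+\eta\quad\text{for all }j.$$

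Hence $t'=t-d_a\ge0$. Since $d_a\ge1$, we also have

$$(1-\eta)(t'+1)-\bar\tau(j,x_j)\ge\bar T\rho^\lambda.\tag{4}$$

By the definition of $W$, every grid point $g$ satisfies

$$(1-\eta)(t'+1)-\bar\tau(j,g)\le\bar T\,\big(W_{t'}(j)/g\big)^\lambda.\tag{5}$$

We claim that

$$W_{t'}(j)\ge\rho\big(x_j-\theta|x_j-g_k|\big).\tag{6}$$

If $x_j\ge g_0$, average (5) over the rounding $X$ of $x_j$ and compare with (4). This gives $\rho^\lambda\le W_{t'}(j)^\lambda\,\mathbb EX^{-\lambda}$, and Lemma A.1 yields (6). If $0<x_j<g_0$, then (4) and (5) give $W_{t'}(j)\ge\rho g_0$, which suffices. If $x_j=0$, the claim is trivial.

Put $u_j=\rho(x_j-g_k)$. Feasibility gives $p^au\ge-r^a$, and (6) says that

$$W_{t'}(j)-W_t(s)\ge u_j-\theta|u_j|.$$

The function $h(u)=\sigma u+\theta|u|$ from Lemma 3.1 is nondecreasing and 1-Lipschitz. Consequently,

$$\widetilde W_{t'}(j)-\widetilde W_t(s)\ge h(u_j-\theta|u_j|)\ge h(u_j)-\theta|u_j|=\sigma u_j.$$

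By the induction hypothesis,

$$r^a+p^aV^\pi_{t'}\ge r^a+\widetilde W_t(s)-\sigma r^a\ge\widetilde W_t(s).$$

This covers every action that can be played at $(s,t)$ under $\pi$. ∎

**Accuracy.** Lemma A.3 gives $(1-\epsilon)W_t\le V_t^\pi\le V_t$. It remains to show that $W_t(s)\ge(1-\epsilon)^4V_t(s)$ when $V_t(s)>0$.

Choose the largest $k$ with $g_k\le(1-\epsilon)\widetilde V_t(s)$. By Lemma 2.1, it exists and is less than $K$. Since $\delta\le\epsilon$, we have $g_k\ge(1-\epsilon)^3V_t(s)$. Lemma A.2 and (1) give $\tau(s,k)\le(1+2\eta)t+\eta$. Thus

$$(1-\eta)(t+1)-\tau(s,k)\ge1-\eta(3t+2)\ge\tfrac58\ge\bar T(1-\epsilon)^\lambda.$$

So $W_t(s)\ge(1-\epsilon)g_k$, as required.

**Running time.** The feasible set in (2) does not depend on $\tau$. Interpolation, minima, maxima and capping are nonexpansive in the maximum norm. Hence $G$ is a nonexpansive map of $[0,\bar T]^{n(K+1)}$ to itself.

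To evaluate (2), let $\xi_j(y)=\max\{x:\bar\tau(j,x)\le y\}$ for $y\ge0$. We need the least $y$ with $r^a+p^a\xi(y)\ge g_k$. Sort $0$ and the entries of $\tau$. Every $\xi_j$ is nondecreasing, affine on each half-open interval between consecutive entries, and constant from the last entry on. Checking these intervals evaluates $G$ exactly in polynomial time.

Apply Theorem 2.2 to $f(x)=(1-\zeta)G(\bar Tx)/\bar T$ with $\zeta=\eta/(2\bar T)$. The resulting timetable $\tau=\bar Tx$ satisfies $\|G\tau-\tau\|_\infty\le2\zeta\bar T=\eta$.

Finally, $K$, $\lambda$ and the bit lengths of the numbers $g_k^\lambda$ are polynomial. The upper envelope of $K+1$ lines has at most $K$ breakpoints and can be computed in polynomial time. ∎

### A.2 Proof of Corollary 4.2

Give the target a single action, with reward 1 and cost 0, leading to an absorbing state. Give all other actions reward 0, and let $n$ count all the states. For costs $c_a$ and an integer $N\ge2$, set

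$$d_a=Nc_a+1,\qquad T=NC+N-1.$$

A play that collects the reward by time $T$ has cost at most $C$. Conversely, a play that reaches the target within budget in at most $N-2$ steps collects it. In particular, $V_T(s)\le P^*(s)$, where $P^*$ is the optimal probability.

The finite game on pairs (state, remaining budget) has an optimal stationary deterministic policy (Condon, 1992). Fix one, and stop the play at the target or at a pair of value zero. Against any adversary, the stopped play reaches the target with probability at least $P^*(s)$. This is because the adversary could switch to optimal play at a pair of value zero.

From any pair where play continues, it stops or spends some budget within $n$ steps with probability at least $p_{\min}^n$. Otherwise the adversary could avoid both events with certainty for $n$ steps, and hence forever, contradicting the positive value of that pair.

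The expected length of the stopped play is therefore at most $E=(C+1)np_{\min}^{-n}$. Markov's inequality gives

$$P^*(s)-E/(N-1)\le V_T(s)\le P^*(s).$$

Letting $N$ grow and using Lemma 2.1 shows that every positive $P^*(s)$ is at least $p_{\min}^n$. Now take $N=1+\lceil Ep_{\min}^{-n}/\epsilon\rceil$, which has polynomially many bits, and apply Theorem 4.1. ∎

### A.3 Proof of Theorem 4.3

For membership, run value iteration and round each step to precision $\zeta/T$. The total error is at most $\zeta$, and the space used is polynomial in the input size and $\log(1/\zeta)$.

For hardness, take a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_mx_m\,\varphi$. We make each variable oscillate on its own time scale, and remove the quantifiers by averaging over time. The construction uses integers $J$ and $M$, chosen at the end. We temporarily allow one reward of size $M$, and put $V_t=0$ for $t\le0$.

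**Signals.** A *signal* is a function $f:\mathbb Z\to\mathbb R$, together with states $f^+,f^-$ and a scale $\alpha_f>0$, such that

$$V_t(f^+)-V_t(f^-)=\alpha_fMf(t).$$

Start with three states: a sink with reward 0, a self-loop with reward 1, and a state that pays $M$ and moves to the sink. They give the signals $t_+/M$ and $\mathbf 1[t\ge1]$, both of scale 1. All further actions have reward 0. Each of the following gates produces a signal $g$ from two new states.

1. *Linear combination:* $g(t)=c_1f_1(t-1)+c_2f_2(t-1)$. Set $\alpha_g=\min_i\alpha_{f_i}/(1+|c_1|+|c_2|)$. The state $g^\pm$ moves to $f_i^\pm$ with probability $\alpha_g|c_i|/\alpha_{f_i}$, with the signs exchanged if $c_i<0$. The remaining probability goes to the sink.
2. *Positive part:* $g(t)=f(t-1)_+$. The state $g^+$ chooses between moving to $f^+$ and moving to $f^-$. The state $g^-$ moves to $f^-$.
3. *Filter of length $h$:* $g(t)=\sum_{k\ge1}\nu_kf(t-k)$, where $\nu_k=h^{-1}(1-1/h)^{k-1}$. The state $g^\pm$ moves to $f^\pm$ with probability $1/h$ and otherwise stays where it is.

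The last two gates preserve the scale. The first two implement any circuit of affine maps, minima and maxima, including $\mathrm{clip}(z)=z_+-(z-1)_+$. By padding with identity gates, we give all the circuits below a common polynomial delay $D$.

**Cells.** Let $b=2^{20}$ and $\ell_i=M/b^i$, where $M$ is a power of two with $\ell_m\ge128D$. For $0\le i\le m$, divide $[JM,(J+1)M)$ into level-$i$ cells of length $\ell_i$, numbered from zero. A level-$i$ cell determines $x_1,\dots,x_i$: the bit $x_j$ is the parity of the level-$j$ cell containing it. The *core* of a cell omits its first and last $\ell_i/64$ times.

We construct signals $q_m,\dots,q_0$ with the following property:

> The signal $q_i$ always lies in $[0,1]$. On the core of each level-$i$ cell, it equals the truth value of $\mathsf Q_{i+1}x_{i+1}\cdots\mathsf Q_mx_m\,\varphi$ under that cell's assignment.

**Basis.** Let $\Lambda(y)=1-|2y-1|$ and $u=t/M-J$. Let $z_i$ be the result of applying $\Lambda$ exactly $20i$ times to $|u-b^{-i}/2|$.

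For $u\in[0,1]$, this is a triangular wave with slopes $\pm b^i$. It equals 0 at the midpoints of even level-$i$ cells, 1 at the midpoints of odd cells, and $1/2$ at their endpoints. Therefore

$$\mathrm{clip}\big(\tfrac12+64b^m(z_i-\tfrac12)\big)=x_i$$

whenever $u$ is at least $b^{-m}/128$ away from every multiple of $b^{-m}$. Evaluate $\varphi$ on these clipped values using $\min$, $\max$ and $1-x$, and call the delayed output $q_m$. Since $D\le\ell_m/128$, it has the required property.

**Step.** Let $y$ be the output of a filter of length $h=128\ell_i$ applied to $q_i$. Fix a level-$(i-1)$ cell. Let $\mu\in\{0,\frac12,1\}$ be the average of the two truth values obtained in this cell for $x_i=0$ and $x_i=1$. For $t$ in its core, put

$$S_k=\sum_{j=1}^k\big(q_i(t-D-j)-\mu\big),\qquad k_0=\ell_{i-1}/128.$$

If $k\le k_0$, all these times lie in the cell. Each complete pair of adjacent subcells contributes at most $1/32$ of its length to $|S_k|$, and at most $4\ell_i$ times are left over. If $k>k_0$, then $|S_k|\le k\le k^2/k_0$. In either case,

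$$|S_k|\le k/32+4\ell_i+k^2/k_0.$$

We have $\nu_k-\nu_{k+1}=\nu_k/h$, $\sum_kk\nu_k=h$ and $\sum_kk^2\nu_k\le2h^2$. Summation by parts gives

$$|y(t-D)-\mu|=\frac1h\Big|\sum_k\nu_kS_k\Big|\le\frac1{32}+\frac{4\ell_i}{h}+\frac{2h}{k_0}=\frac3{32}<\frac18.$$

So the required property holds for

$$
q_{i-1}(t)=\begin{cases}\mathrm{clip}\big(4y(t-D)-\frac12\big),&\mathsf Q_i=\exists,\\[2pt]\mathrm{clip}\big(4y(t-D)-\frac52\big),&\mathsf Q_i=\forall.\end{cases}
$$

Apply one more gate to form $2q_0-1$. Let $s^\pm$ be its states and $\alpha$ its scale. At $T=JM+M/2$,

$$V_T(s^+)-V_T(s^-)=\pm\alpha M,$$

with the positive sign exactly when the formula is true.

The number $N$ of states is polynomial and independent of $J$ and $M$. The scale $\alpha$ does not depend on $M$. Since $J$ appears in only one gate, $\alpha\ge2^{-P}/(J+2)$, where $P$ is polynomial in the size of the formula.

**Removing the large reward.** Replace the action paying $M$ by one that pays 1, moves to the sink with probability $1/M$, and otherwise stays. Put $\beta=1-1/(2M)$. For $t\ge0$, the value of this state changes by at most $M(1-1/M)^t\le M\beta^t$. The other two initial states are unaffected.

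Order the states as they were constructed. Every later action moves to earlier states with some probability $q\ge1/M$ and otherwise stays. Since $(1-q)+q/2\le\beta$, induction on $t$ shows that the value of the $i$-th state changes by at most $2^iM\beta^t$. At time $T$, every change is therefore at most $2^NMe^{-J/2}$.

Choose a polynomially large $J$ with $2^{N+2}e^{-J/2}\le\alpha$. Then $V_T(s^+)-V_T(s^-)$ keeps its sign and has magnitude at least $\alpha M/2$.

Finally, choose a power of two $M$ with $\ell_m\ge128D$ and $M^c>4(J+1)/\alpha$. It has polynomially many bits. Since $T\le(J+1)M$, we obtain $\alpha M/2>2T^{1-c}$. ∎

### A.4 Proof of Corollary 3.3

Toss independent coins. With probability $\gamma$ the MDP makes a step, and otherwise a phase ends. Stop after $k$ phases. The Bellman equations show that $U_k$ is the optimal expected reward in this process.

The number $N$ of steps is negative binomial, with mean $T$ and variance $T+T^2/k\le2T^2/k$. Let $T'=\lceil(1-\epsilon/n)T\rceil\ge n$. Chebyshev's inequality gives $\Pr(N<T')\le\epsilon$. Since $T\ge2n$, we also have $\binom{T'}n/\binom Tn\ge1-2\epsilon$. Following an optimal policy for horizon $T'$ and using Theorem 3.2, we get

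$$U_k\ge(1-\epsilon)V_{T'}\ge(1-3\epsilon)V_T.$$

Revealing the coins in advance can only help the agent. With $Z=\binom Nn/\binom Tn$, monotonicity and Theorem 3.2 give

$$U_k\le\mathbb EV_N\le V_T\,\mathbb E\max\{1,Z\}=V_T\big(\mathbb EZ+\mathbb E(1-Z)_+\big).$$

The estimates above give $\mathbb E(1-Z)_+\le3\epsilon$. The factorial moments of $N$ give

$$\mathbb EZ=\prod_{i=0}^{n-1}\frac{1+i/k}{1-i/T}=1+O(n^2/k)=1+O(\epsilon).\qquad∎$$
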